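# Learning ACC0 and Modular Circuits by Injecting Values

Claude

*Autonomous unpublished manuscript*

## Abstract

We study exact learning of acyclic Boolean circuits from experiments that fix any chosen wires and reveal only the output. Angluin, Aspnes, Chen and Wu showed that **AC0** and **NC1** circuits can be learned from such experiments in polynomial time. We give deterministic polynomial time algorithms for two larger classes: (1) **ACC0** circuits, and (2) circuits of logarithmic depth that combine arbitrary gates of constant fan-in with modular gates of unbounded fan-in. The first result is part of a dichotomy. For every family of symmetric gates that contains AND and OR and is closed under fixing inputs, either circuits of each constant depth are learnable in polynomial time, or some constant depth requires $\Omega(2^N/\sqrt N)$ experiments on $N$ wires. A combinatorial condition on the gates decides which case holds. We also show that the two classes cannot be merged: one OR gate of large fan-in, added to the second class, forces $N^{\Omega(\log N)}$ experiments.

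## 1 Introduction

We ask which gates of unbounded fan-in a learner can handle when it controls every wire of a circuit but sees only one. Angluin, Aspnes, Chen and Wu [4] introduced this *value injection* model, motivated by experiments on gene regulatory networks. They learn circuits of logarithmic depth and constant fan-in, and constant depth circuits over AND, OR and NOT, in polynomial time.

Their results also suggest that little more is possible. A single gate of threshold 2 makes constant depth circuits NP-hard to learn, if the learner must use the same types of gates as the target. Later work developed the model in other directions: large alphabets with restricted topology [3], probabilistic circuits of constant fan-in and logarithmic depth [2], and social networks [5]. We know of no earlier polynomial time algorithm in this model even for constant depth circuits over AND, OR and parity.

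We enlarge both classes of [4]. At logarithmic depth, we allow gates that test a linear congruence in any number of wires. At constant depth, we allow AND, OR, modular and constant threshold gates together. The hardness result of [4] thus concerns only the representation of the hypothesis. We then determine exactly which families of symmetric gates, closed under fixing inputs, can be added to **AC0** without losing polynomial time learnability.

## 2 The Model

### 2.1 Circuits

The model is the Boolean case of that in [4]. A circuit $C$ has a set $W$ of $N\ge2$ wires, including an output wire $w_N$. Each wire $w$ has a gate $g_w$ that reads a set of other wires. Edges lead from these inputs to $w$, and the resulting graph is acyclic. Its *depth* is the length of a longest path. Gates of fan-in zero are constants and serve as the inputs of the circuit. We count each wire among its own descendants.

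We regard every gate as a function on $\{0,1\}^W$. For a point $x$ of this cube, $|x_S|$ is the number of 1's of $x$ in the set $S$, and $x^S$ is $x$ with the coordinates in $S$ flipped. We write $x^u$ for $x^{\{u\}}$.

### 2.2 Gates

Fix constants $k,m\ge 2$. A gate is *narrow* if its fan-in is at most $k$, and *wide* otherwise.

A *modular gate* outputs the truth value of a congruence $a\cdot x\equiv e\pmod m$, or its negation. Its inputs are the wires with nonzero coefficients. A *parity gate* computes the XOR of its inputs, or its negation. For even $m$, parity gates are modular.

A *symmetric gate* on a set $S$ of $n$ wires computes $f(|x_S|)$. We call $f:\{0,\dots,n\}\to\{0,1\}$ its *profile* and $n$ the *arity* of $f$. Fixing inputs yields a *projection* of $f$, that is, a profile $i\mapsto f(a+i)$ of arity at most $n-a$.

A profile is *$(t,m)$-periodic* if $f(i)=f(i+m)$ whenever $t\le i$ and $i+m\le n-t$. For $t\ge1$, this includes AND, OR, NOT, the threshold function $\Theta_t$, and the gate $\mathrm{MOD}_m$ that tests whether $m$ divides $|x_S|$. **ACC0** circuits are constant depth circuits over AND, OR, NOT and $\mathrm{MOD}_m$, for a fixed $m$.

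### 2.3 Queries

An *experiment* $s\in\{0,1,*\}^W$ *fixes* the wires with $s_w\neq *$ to the given values. The other wires are *free* and take the values computed by their gates. We write $w(s)$ for the value of $w$, $C(s)$ for the value of $w_N$, and $s|_{w=\sigma}$ for $s$ with its entry at $w$ replaced by $\sigma$. A *value injection query* (VIQ) on $s$ returns $C(s)$.

We say that $s$ *exposes* $w$ if $w$ is free in $s$ and $C(s|_{w=0})\ne C(s|_{w=1})$. In that case two VIQ's determine $w(s)$, because $C(s)=C(s|_{w=w(s)})$.

### 2.4 The Problem

The learner is given $W$, $w_N$ and the parameters of the target class. It must output an acyclic circuit $C'$ on the same wires that is *equivalent* to $C$, meaning that $C'(s)=C(s)$ for every experiment $s$. The gates of $C'$ must be given in a form that can be evaluated in time polynomial in their description. Learning is *proper* if they come from the gate class of the target.

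## 3 Result summary

Table 1 compares our results with those of [4]. All the positive results of this paper allow arbitrary narrow gates in addition to the wide gates shown.

Table 1: Learning Boolean circuits with VIQ's

| Depth | Wide gates | Learnability | Reference |
|---|---|---|---|
| Logarithmic | None | Poly-time, proper | [4] |
| Constant | AND/OR | Poly-time, proper | [4] |
| Constant | Non-recurrent, projection-closed family with AND/OR | $\Omega(2^N/\sqrt N)$ queries | Theorem 2 |
| Logarithmic | Parity and one OR | $N^{\Omega(\log N)}$ queries | Theorem 3 |
| Logarithmic | Modular | Poly-time, proper | Theorem 12 |
| Constant | AND/OR/$\mathrm{MOD}_m$/$\Theta_t$ | Poly-time | Theorem 17 |
| Constant | Any recurrent family | Poly-time | Theorem 17 |
| Constant | AND/OR/parity | Poly-time, proper | Theorem 19 |

Section 4 proves the lower bounds, and Section 5 gives the algorithms. Our algorithms are adaptive and use the Boolean alphabet. The logarithmic depth algorithm of [4] is non-adaptive and works over any fixed alphabet, and we do not extend those two features.

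### 3.1 Recurrence of the gates

A *step* of a profile $f$ of arity $n$ is an integer $a\in[0,n-1]$ with $f(a)\ne f(a+1)$. The gate passes on a change in one input exactly when the number of 1's among its other inputs is a step. A step $a$ is *$c$-interior* if $c\le a\le n-1-c$.

For $h,c\ge1$, a family $\mathcal S$ of profiles is *$(h,c)$-recurrent* if the following holds.

> For all $f_1,\dots,f_h\in\mathcal S$ (repetitions allowed), all $c$-interior steps $a_i$ of $f_i$, and each sign $\epsilon=\pm1$, there is an integer $j\in[1,c]$ such that $a_i+\epsilon j$ is a step of $f_i$ for every $i$.

The family is *recurrent* if for every $h$ it is $(h,c)$-recurrent for some $c$.

The $(t,m)$-periodic profiles are $(h,t+m)$-recurrent for every $h$, with $j=m$. The majority profiles are not recurrent. Recurrence is weaker than periodicity: the XOR of parity and majority has a step at every position but one, so these profiles are $(h,h+1)$-recurrent.

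### 3.2 Relation to earlier methods

From [4] we take test paths, the construction of a circuit from individually correct gates, and lower bounds that hide a gate behind a filter. Lemma 5 sharpens the test path lemma of [4] for Boolean wires, and Lemma 6 adapts Lemma 10 of that paper.

Lemma 11 starts from all congruences satisfied by examples of one label, as in work on learning integer lattices [8]. Lemma 15 lists sets by extending prefixes under a Sauer–Shelah bound, a device from the study of approximable sets [6]. Gavaldà and Thérien [7] study membership queries for related algebraic classes of functions. Our setting differs in that a gate can be read only on part of the cube, and that part must itself be discovered.

## 4 Which Circuits Need Many Experiments?

Both lower bounds use a standard counting argument.

**Lemma 1.** *Let $C_0,C_1,\dots,C_M$ be circuits on the same wires. Suppose the sets $\{s:C_i(s)\ne C_0(s)\}$, for $1\le i\le M$, are nonempty and pairwise disjoint. A learner that succeeds on each of $C_1,\dots,C_M$ with probability at least $1/2$ makes at least $M/2-1$ VIQ's in the worst case.*

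*Proof.* Suppose the learner makes at most $q$ queries. Fix its random choices and answer up to $q$ queries according to $C_0$. All but $q$ of the targets produce this same run, and its output is equivalent to at most one target. Hence the average success probability is at most $(q+1)/M$. □

When recurrence fails, a chain of gates can pass a signal at one Hamming weight and block it at all weights on one side.

**Theorem 2.** *Let $\mathcal S$ be closed under projection and contain all AND and OR profiles. If $\mathcal S$ is not recurrent, then learning circuits of some constant depth over $\mathcal S$ requires $\Omega(2^N/\sqrt N)$ VIQ's for infinitely many $N$.*

*Proof.* Choose $h$ such that $(h,c)$-recurrence fails for every $c$. Given $c$, let $f_i$, $a_i$ and $\epsilon$ witness the failure. Take a set $V$ of $2c$ constant 0 wires and further wires $y_0,\dots,y_h$, with output $y_h$. Writing $v$ for the number of 1's on $V$, put
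$$y_i=f_i(a_i-c+v+y_{i-1})\qquad(1\le i\le h).$$
This gate is a projection of $f_i$, since $a_i$ is $c$-interior.

Suppose $\epsilon=-1$. For each $T\subseteq V$ of size $c$, let $C_T$ be the circuit in which $y_0$ is the OR of $V\setminus T$. In $C_0$, let $y_0$ be the constant 1.

Consider any experiment. If $v<c$, then $a_i-c+v$ is not a step of $f_i$ for some $i$, so the output does not depend on $y_0$. If $v\ge c$, the OR gate computes 1 unless the 1's on $V$ are exactly $T$. So $C_T$ and $C_0$ can differ only when the 1's on $V$ are exactly $T$. They do differ on that assignment when all the $y_i$ are free.

If $\epsilon=+1$, let $y_0$ be the AND of $T$ in $C_T$ and the constant 0 in $C_0$. Now $v>c$ blocks $y_0$, and for $v\le c$ the AND gate computes 0 unless the 1's are exactly $T$.

In both cases Lemma 1 applies with $M=\binom{2c}{c}$. The depth is $h+1$, and $N=2c+h+1$. □

The next construction limits what can be done as the depth grows.

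**Theorem 3.** *For all $r\ge1$ and $q\ge2$, learning AND/OR circuits of size $2rq+r+1$ and depth $2r+1$, with at most $r+1$ wide gates on any path, requires at least $q^r/2-1$ VIQ's. The same holds for circuits made of parity gates, AND gates of fan-in 2, and one OR gate.*

*Proof.* Take constant 0 wires $v_{i,j}$ for $i\le r$ and $j\le q$, arranged in $r$ rows, and a wire $y_0$. Put $z_{i,j}=y_{i-1}\wedge v_{i,j}$. Let $y_i$ be the OR of $z_{i,1},\dots,z_{i,q}$ for the first claim, and their XOR for the second. The output is $y_r$.

For each set $T$ containing one wire from each row, let $y_0$ in $C_T$ be the OR of all $v_{i,j}\notin T$. In $C_0$, let $y_0$ be the constant 1.

If some row is all 0, the output does not depend on $y_0$. Otherwise the gate of $y_0$ computes 1 unless the 1's among the $v_{i,j}$ are exactly $T$. On that assignment, with all other wires free, the output equals $y_0$. So Lemma 1 applies with $M=q^r$. □

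For a fixed bound $h\ge2$ on the number of wide gates per path, this gives $\Omega(N^{h-1})$ queries. With $q=2^r$, it gives $N^{\Omega(\log N)}$ queries at logarithmic depth.

## 5 Learning with experiments

We first identify a set of points on which it suffices to learn each gate. We then give two ways to learn gates on these sets.

### 5.1 Test paths

Let $P=(p_0,\dots,p_\ell)$ be a sequence of distinct wires with $p_\ell=w_N$. For $i\geq1$, say that $p_i$ *transmits at $x$* if substituting $x_u$ for every wire $u\notin P$ turns $g_{p_i}$ into the variable $p_{i-1}$ or its negation. In particular, the resulting function ignores all other wires of $P$.

Let $D(P)$ be the set of points at which $p_1,\dots,p_\ell$ all transmit. Let $D_w$ be the union of $D(P)$ over the sequences that start at $w$.

**Proposition 4.**

1. *Whether $p_i$ transmits at $x$ does not depend on the coordinates of $x$ in $P$.*
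2. *If $p_{j+1},\dots,p_\ell$ transmit at $x$, then $P'=(p_j,\dots,p_\ell)$ is a directed path and $x\in D(P')$.*
3. *Given $P$ and $x\in D(P)$, two VIQ's determine $g_{p_0}(x)$.*

*Proof.* The first two parts follow from the definition. For the third, free the wires of $P$ and fix the others according to $x$. This exposes $p_0$. By acyclicity, all inputs of $p_0$ lie outside $P$, so $p_0$ takes the value $g_{p_0}(x)$. □

**Lemma 5.** *If $s$ exposes $w$, then some $x\in D_w$ agrees with $s$ on all fixed wires and satisfies $g_w(x)=w(s)$.*

*Proof.* Let $F$ be the set of wires whose values differ between $s|_{w=0}$ and $s|_{w=1}$. It contains $w$ and $w_N$, and all its members are free descendants of $w$. For $u\notin F$, put $x_u=u(s)$. Then $x$ agrees with $s$ on fixed wires. Also $g_w(x)=w(s)$, since the inputs of $w$ lie outside $F$.

Fix a topological order. We build a path backward from $w_N$. Suppose its current first wire is $v\in F\setminus\{w\}$. Substituting $x$ outside $F$ turns $g_v$ into a nonconstant function of the wires of $F$ that precede $v$. Let $u$ be the earliest wire on which this function depends. Choose $x$ on the wires of $F$ strictly between $u$ and $v$ so that the function becomes $u$ or its negation, and prepend $u$ to the path.

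Different stages assign disjoint sets of wires, none of them on the path. The process ends at $w$, the earliest wire of $F$. Setting the remaining coordinates arbitrarily gives $x\in D(P)$ for the resulting path $P$. □

### 5.2 Constructing a circuit

Call a gate *correct for $w$* if it agrees with $g_w$ on $D_w$.

**Lemma 6.** *An acyclic circuit $C'$ whose gates are correct for their wires is equivalent to $C$.*

*Proof.* Otherwise choose $s$ with $C'(s)\ne C(s)$ and as few free wires as possible. At least one wire is free. Let $w$ be the first free wire in a topological order of $C'$. Its gate $g'$ in $C'$ reads only fixed wires; let $b$ be the value it computes.

By minimality, $C'(s)=C'(s|_{w=b})=C(s|_{w=b})$. Hence $C(s)\ne C(s|_{w=b})$, so in $C$ the experiment $s$ exposes $w$ and $w(s)\ne b$. Lemma 5 gives $x\in D_w$ with $g_w(x)=w(s)\ne b=g'(x)$, a contradiction. □

Both algorithms finish in the manner of CircuitBuilder in [4]. Starting with $B=\emptyset$, they repeatedly find a wire $w\notin B$ and a correct gate for $w$ that reads only wires of $B$, and add $w$ to $B$. Until $B=W$, some wire outside $B$ has all its true inputs in $B$.

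It therefore suffices to supply a *gate finder*. Given $w$ and $B$, this procedure returns a correct gate on $B$ or fails. It must succeed whenever $B$ contains the true inputs of $w$.

### 5.3 Learning log depth circuits with modular gates

In this subsection, every gate is narrow or modular, and every path contains at most $d$ gates that are not parity gates. The total depth is unrestricted. There may be superpolynomially many paths, so we cannot test them one at a time. We choose a small set of points instead, and at each point keep only one experiment per wire.

An *$r$-flat* is the set of Boolean solutions of $r\ge1$ linear congruences modulo $m$. We use two known results.

*Zero sums.* In a finite abelian group $G$ of exponent $m$, every sequence of at least $m(1+\ln(|G|/m))$ elements has a nonempty subsequence with sum zero. This is due to van Emde Boas and Kruyswijk; see [1, Theorem 1.1]. In particular, $m^2r$ elements suffice in $\mathbb Z_m^r$.

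*Generators.* For fixed $m$, there is an explicit generator of $N$ bits with seed length $O(\log(N/\varepsilon))$ under which every linear form modulo $m$ is within statistical distance $\varepsilon$ of its distribution under uniform bits. Lovett, Reingold, Trevisan and Vadhan [10] proved this for prime powers, and Krak [9] for every $m$.

The density bound in the next lemma goes back to Olson [11].

**Lemma 7.** *A nonempty $r$-flat in $\{0,1\}^N$ has at least $2^{N-m^2r}$ points. A set meeting every nonempty $r$-flat can be constructed in time $2^{O(r)}\mathrm{poly}(N)$.*

*Proof.* We prove the first claim by induction on $N$. It is trivial for $N\le m^2r$. Otherwise take a solution $x$ of the system $Lx=e$, and apply the zero-sum bound to the signed columns $(1-2x_u)L_u$. Flipping the coordinates of a zero-sum subsequence gives a second solution. Split the flat on a coordinate where the two solutions differ, and apply induction to both halves.

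For the second claim, let $\omega$ be a primitive $m$th root of unity. For any distribution of $x$,
$$\Pr[Lx=e]=m^{-r}\sum_{y\in\mathbb Z_m^r}\omega^{-y\cdot e}\,\mathbb E\big[\omega^{y\cdot Lx}\big].$$
Replacing uniform bits by the generator changes this probability by at most $2\varepsilon$. So we may take all outputs of the generator with $\varepsilon=2^{-m^2r-2}$. □

The generator serves only to remove randomness. By the first claim and a union bound, $2^{O(r)}N$ random points also suffice with high probability.

Put $r=k(d+2)$, and let $U$ be the set given by Lemma 7.

**Lemma 8.** *Let $P$ be a path to $w_N$, let $g,g'$ be narrow or modular gates, and let $b,b'$ be bits. If the set*
$$\{x\in D(P):g(x)=b,\ g'(x)=b'\}$$
*is nonempty, then it meets $U$ and has at least $2^{N-m^2r}$ points.*

*Proof.* Whether a parity gate transmits does not depend on $x$. For a narrow gate it depends on at most $k$ coordinates. For a modular gate it depends on one linear form, the weighted sum of its inputs outside $P$. Each of $g$ and $g'$ is also determined by at most $k$ linear forms. So the set is a union of $r$-flats, and Lemma 7 applies. □

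Algorithm 1 takes a point $x$ and a set $E$ of known edges of $C$, and evaluates the gates that it can reach.

**Algorithm 1** Probe$(x,E)$

1. Put $s_{w_N}=x|_{w_N=*}$ and mark $w_N$.
2. While there is an untried edge $(u,w)\in E$ with $w$ marked and $u$ unmarked, try the three experiments $s_w|_{u=*,\,w=\sigma}$, for $\sigma\in\{0,1,*\}$. If one exposes $u$, call it $s_u$ and mark $u$.
3. For each marked wire $w$, report $w(s_w)$.

**Lemma 9.** *Probe uses $O(N^2)$ VIQ's, and any value it reports for $w$ equals $g_w(x)$. It reports a value for $w$ whenever $x\in D(P)$ for some path $P$ from $w$ whose edges lie in $E$.*

*Proof.* Each edge and wire costs a constant number of queries. By induction, $s_w$ exposes $w$ and fixes every non-descendant of $w$ according to $x$. This uses the fact that $E$ contains only true edges. Hence $w(s_w)=g_w(x)$.

For the last claim, it suffices to show that trying $(u,w)$ succeeds when $g_w(x)\ne g_w(x^u)$. Put $\Phi(a,b)=C(s_w|_{u=a,w=b})$. Since $s_w$ exposes $w$, we have $\Phi(x_u,0)\ne\Phi(x_u,1)$.

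If both $\sigma=0$ and $\sigma=1$ fail, then $\Phi$ does not depend on $a$. It is therefore $b$ or its negation. With $w$ free and $u$ fixed to $a$, the output is $\Phi(a,g_w(x|_{u=a}))$, which depends on $a$. So $\sigma=*$ succeeds. □

Comparing reports at neighboring points reveals new edges.

**Algorithm 2** Gathering labeled points

1. Put $E=\emptyset$.
2. Repeat $N$ times: for every $x\in U$ and $u\in W$, run Probe$(x,E)$ and Probe$(x^u,E)$. Add $(u,w)$ to $E$ for every $w$ on which both report a value and the values differ.
3. For every $x\in U$, run Probe$(x,E)$. Let $X_w$ consist of the points at which a value was reported for $w$, labeled with those values.

**Lemma 10.** *The sample $X_w$ is labeled by $g_w$ and contains $U\cap D_w$. Every narrow or modular gate consistent with $X_w$ is correct for $w$.*

*Proof.* By Lemma 9, only true edges enter $E$, and all labels are right.

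We claim that after $j$ rounds, $E$ contains the edges of every path $P$ of length at most $j$ with $D(P)\ne\emptyset$. This is trivial for $j=0$. For the induction step, write $P=(u,P')$, where $P'$ starts at $w$. Lemma 8, with constant $g$ and $g'$, gives $x\in U\cap D(P)$. By Proposition 4, both $x$ and $x^u$ lie in $D(P')$, and by induction the edges of $P'$ are already known. So both probes report values for $w$. The values differ because $w$ transmits, and $(u,w)$ is added.

It follows that $X_w\supseteq U\cap D_w$. By Lemma 8, a narrow or modular gate that differs from $g_w$ on $D_w$ also differs from it on $U\cap D_w$. □

It remains to find a consistent gate. For these particular samples, we can afford to list every candidate congruence.

**Lemma 11.** *Suppose the label $b$ occurs in $X_w$. At most $m^{m^2r}$ congruences modulo $m$ hold at every point of $X_w$ labeled $b$.*

*Proof.* Some experiment exposes $w$ and gives it the value $b$. By Lemma 5, the set $A=\{x\in D(P):g_w(x)=b\}$ is nonempty for some path $P$ from $w$. By Lemma 8, $|A|\ge2^{N-m^2r}$.

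The congruences in question form a group $H$ under addition. Each holds throughout $A$: otherwise Lemma 8 would give a point of $U\cap A$ violating it, and that point has label $b$ in $X_w$.

Order the wires. Call a wire a *pivot* if it carries the last nonzero coefficient of some member of $H$. The first coordinate at which two points of $A$ differ cannot be a pivot. So points of $A$ are determined by their other coordinates, and there are at most $m^2r$ pivots.

If two members of $H$ have the same coefficients at all pivots, their difference has no nonzero coefficient. Its constant term is then zero as well, since $A\ne\emptyset$. Hence $|H|\le m^{m^2r}$. □

The gate finder lists all narrow gates. For each label $b$ occurring in $X_w$, it also lists the gates that output $b$ exactly when a given member of $H$ holds. Generators of $H$ are found by solving a linear system modulo $m$, so the list takes time $2^{O(d)}\mathrm{poly}(N)$ to build.

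The finder returns any listed gate on $B$ that is consistent with $X_w$. Such a gate is correct by Lemma 10. If both labels occur, the list contains $g_w$, and otherwise it contains a consistent constant. This proves the following.

**Theorem 12.** *Fix $k$ and $m$. Circuits of narrow and modular gates with at most $d$ non-parity gates on any path are properly learnable with VIQ's in deterministic time $2^{O(d)}\mathrm{poly}(N)$. In particular, such circuits of logarithmic depth are learnable in polynomial time.*

### 5.4 Learning ACC0 circuits and recurrent families

With wide AND and OR gates, $D(P)$ can be an exponentially small part of the cube, so Lemma 8 fails. We instead compute $D(P)$ explicitly, working from the output toward the start of $P$.

Assume that $C$ has depth at most $d$ and at most $h\ge1$ wide gates on any path. Assume also that its wide gates are symmetric, with profiles in an $(h,c)$-recurrent family $\mathcal S$. Put $R=2^hc$. In the *periodic case*, where $\mathcal S$ consists of the $(t,m)$-periodic profiles, take $c=t+m$ and put $R=m^2h$ instead. Implied constants below may depend on $k$ and $c$, but not otherwise on $h$.

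Membership in $\mathcal S$ need not be decidable, so we first enlarge the family. The *pattern* of a $c$-interior step $a$ is the set of $j\in[-c,c]$ for which $a+j$ is a step. Let $\mathcal G$ consist of the profiles all of whose patterns occur in members of $\mathcal S$. This finite set of patterns is built into the algorithm. Call a gate *legal* if it is narrow or is symmetric with profile in $\mathcal G$.

**Lemma 13.**

1. *$\mathcal G$ contains $\mathcal S$, is closed under projection, and is $(h,c)$-recurrent.*
2. *In polynomial time, we can extend a partially specified profile to a member of $\mathcal G$ or find that this is impossible.*
3. *If $f\in\mathcal G$ is nonconstant and has arity $n$, then $f(j)\ne f(0)$ or $f(n-j)\ne f(n)$ for some $j\in[1,\min(c,n)]$.*

*Proof.* Projection creates no new patterns, and $(h,c)$-recurrence depends only on patterns. This gives part 1. Membership in $\mathcal G$ is a condition on each block of $2c+2$ consecutive values, so dynamic programming gives part 2.

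For part 3, the smallest step of $f$ cannot be $c$-interior, since recurrence would give a smaller one. Thus $f$ is nonconstant on its first $c+1$ arguments or on its last $c+1$ arguments. □

A *cell* is the set of points that extend a given partial assignment and pass a given list of at most $h$ *tests*. A test consists of a set $S$ and a profile $f\in\mathcal G$ of arity $|S|+1$. It requires $|x_S|$ to be a step of $f$. For every test, the partial assignment must set at least $c$ wires of $S$ to 0 and at least $c$ to 1. Thus $c\le|x_S|\le|S|-c$, and every step in this range is $c$-interior. Wires outside the partial assignment are *open*.

Membership in a cell can be checked by scanning the wires with $h$ counters. So dynamic programming finds, in time $N^{O(h)}$, a point of a cell with prescribed values of a constant number of legal gates or weights $|x_A|$, if one exists. It does the same for a pair of points, in two cells, that must agree on a given set of wires.

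Recurrence lets us move within a cell by small changes.

**Lemma 14.** *Let $x$ lie in a cell $Q$, and let $Z$ be a set of $R$ open wires on which $x$ is constant. Then $x^Y\in Q$ for some nonempty $Y\subseteq Z$.*

*Proof.* Give each wire the vector in $\{0,1\}^h$ recording which test sets contain it. If $R=2^hc$, then $c$ wires of $Z$ have the same vector. Flipping $j$ of them moves the weights of the tests containing them by $j$ in a common direction, and leaves the other weights unchanged. By recurrence, some $j\in[1,c]$ preserves all the tests.

In the periodic case, the zero-sum bound gives a nonempty $Y\subseteq Z$ whose vectors sum to zero modulo $m$. Flipping $Y$ changes each weight by a multiple of $m$, within the interior range. Every pattern contains $m$ and $-m$, so the new weights are steps. □

The main step is to learn a gate when queries are confined to a cell.

**Lemma 15.** *Given a nonempty cell $Q$ and an oracle for the values on $Q$ of an unknown legal gate $g$, a deterministic procedure finds a legal gate $g'$ that equals $g$ on $Q$, in time $N^{O(R)}$. If $g$ is narrow, so is $g'$.*

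*Proof.* We build a list of $N^{O(R)}$ legal gates, at least one of which equals $g$ on $Q$. Start with all narrow gates, including the constants. For the rest of the list, we need only succeed when $g$ is symmetric and nonconstant on $Q$.

Let $V$ be the set of open wires. After substituting the partial assignment, write $g(x)=f(|x_S|)$ with $S\subseteq V$ and $f\in\mathcal G$. Let $a_0<a_1$ be the least and greatest values of $|x_S|$ on $Q$. Apply Lemma 13 to the projection of $f$ to $[a_0,a_1]$. It gives $j\in[1,c]$ with
$$f(a_0+j)\ne f(a_0)\quad\text{or}\quad f(a_1-j)\ne f(a_1).$$

In the first case, put $b=0$ and choose $z\in Q$ with $|z_S|=a_0$ and as few 1's as possible. In the second, put $b=1$ and choose $z\in Q$ with $|z_S|=a_1$ and as few 0's as possible. Then $z$ differs from $b$ on fewer than $R$ open wires. Otherwise Lemma 14 would let us flip some of them to $b$, which keeps $|z_S|$ extremal and contradicts the choice of $z$.

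The procedure tries all $N^{O(R)}$ triples $(z,b,j)$ in which $j\in[1,c]$ and $z\in Q$ differs from $b$ on fewer than $R$ open wires. For a given triple, a *move* is a set $Y$ of at most $cR$ open wires, all equal to $b$ in $z$, such that $z^Y\in Q$. Query $z$ and every such $z^Y$, and put
$$n_Y=\begin{cases}j&\text{if }g(z^Y)=g(z),\\0&\text{otherwise.}\end{cases}$$
For the triple chosen above, $g(z^Y)$ equals $f(a_0+|S\cap Y|)$ in the first case and $f(a_1-|S\cap Y|)$ in the second. Hence $|S\cap Y|\ne n_Y$ for every move $Y$.

We now list all sets satisfying these constraints. Let $V_i$ consist of the first $i$ open wires, and put
$$\mathcal A_i=\{A\subseteq V_i:\ |A\cap Y|\ne n_Y\text{ for every move }Y\subseteq V_i\}.$$
For any triple, any $(c+1)R$ wires of $V_i$ include $c$ disjoint blocks of $R$ wires on which $z$ equals $b$. Applying Lemma 14 to these blocks in turn gives a move $Y$ with $|Y|\ge c\ge n_Y$. No member of $\mathcal A_i$ meets $Y$ in exactly $n_Y$ elements. Thus $\mathcal A_i$ shatters no set of size $(c+1)R$.

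The Sauer–Shelah lemma [12, 13] says that a family of subsets of an $N$-element set that shatters no set of size $K$ has at most $\sum_{l<K}\binom Nl$ members. So $|\mathcal A_i|=N^{O(R)}$. Every member of $\mathcal A_{i+1}$ restricts to a member of $\mathcal A_i$. We can therefore compute these families successively in time $N^{O(R)}$.

For each $A\in\mathcal A_{|V|}$, query one point of $Q$ for each attainable value of $|x_A|$. The answers define a partial profile. If it extends to a member of $\mathcal G$, add the resulting gate on $A$ to the list. For $A=S$ an extension exists, and any extension gives a gate equal to $g$ on $Q$.

Finally, for each pair of listed gates that differ somewhere on $Q$, query a point of disagreement. Discard all gates that contradict an answer. The survivors are exactly the listed gates equal to $g$ on $Q$. Return one, choosing a narrow gate if possible. □

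Algorithm 3 applies this lemma along a sequence $P=(p_0,\dots,p_\ell)$, which need not be a path of $C$.

**Algorithm 3** Cover$(P)$

1. Let $\mathcal Q$ contain the single cell $\{0,1\}^W$.
2. For $j=\ell,\dots,1$, and for each cell $Q$ present at the start of stage $j$:
   - use Lemma 15 to find $g'$ equal to $g_{p_j}$ on $Q$;
   - use $g'$ to replace $Q$ by nonempty cells whose union is $\{x\in Q:p_j\text{ transmits at }x\}$.
3. Return $\mathcal Q$.

**Lemma 16.** *Cover can be implemented in time $2^{O(d)}N^{O(R)}$. It returns at most $2^{O(d)}N^{O(h)}$ cells, whose union is $D(P)$.*

*Proof.* We maintain two properties before stage $j$. The union of the cells is the set where $p_{j+1},\dots,p_\ell$ transmit, and no partial assignment or test mentions a wire of $P$.

By Proposition 4, the first property lets us query $g_{p_j}$ on each cell. By the second, $g'$ and $g_{p_j}$ become the same function when we substitute any $x\in Q$ outside $P$. So we may use $g'$ to decide transmission.

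If $g'$ is narrow, enumerate the assignments to its inputs outside $P$. Those that cause transmission give at most $2^k$ subcells.

Otherwise write $g'(x)=f(|x_A|)$. A symmetric function of two or more variables is never a single variable or its negation. So transmission occurs exactly when $A\cap P=\{p_{j-1}\}$ and $|x_S|$ is a step of $f$, where $S=A\setminus P$. If the first condition fails, delete $Q$. If it holds, use subcells of two kinds:

- Assign all of $S$, with fewer than $c$ ones or fewer than $c$ zeros, so that the weight is a step of $f$.
- Assign $c$ wires of $S$ to 1 and $c$ others to 0, and add the test $(S,f)$.

Discard those that conflict with the existing partial assignment or are empty. There are $N^{O(c)}$ subcells, and they have the required union.

Whenever a cell is present at stage $j$, the sequence $p_j,\dots,p_\ell$ is a path of $C$. It has at most $d+1$ gates, of which at most $h$ are wide. Moreover, $g'$ is wide only if $g_{p_j}$ is wide. Hence no cell acquires more than $h$ tests, and there are at most $2^{k(d+1)}N^{O(ch)}$ cells at any stage. The time bound follows from Lemma 15. □

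The learner starts with $P=(w_N)$. Whenever Cover finds $D(P)\ne\emptyset$, the learner also tries $(u,P)$ for every $u\notin P$. By Proposition 4, it reaches every $P$ with $D(P)\ne\emptyset$, and each of these is a path of $C$. The number of paths ending at a wire is one plus the sum of the numbers ending at its inputs. By induction, at most $(k+1)^dN^h$ paths end at $w_N$.

We thus obtain, for each wire $w$, a list of $2^{O(d)}N^{O(h)}$ cells with union $D_w$. On each cell $Q$, a final application of Lemma 15 gives a gate $g_Q$ equal to $g_w$ on $Q$.

Given $w$ and $B$, the gate finder checks whether two points of $D_w$ agree on $B$ but have different values of $g_w$. This takes one dynamic program for each pair of cells. If such points exist, the finder fails. That cannot happen when $B$ contains the inputs of $w$. Otherwise it returns the gate
$$g'_w(y)=1\iff\text{some listed }Q\text{ contains a point }x\text{ with }x_B=y_B\text{ and }g_Q(x)=1.$$

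This gate reads only $B$, and the check shows that it agrees with $g_w$ on $D_w$. It is a nondeterministic read-once branching program of size $2^{O(d)}N^{O(h)}$: choose $Q$, then scan the wires with counters, guessing the values outside $B$. Such a program is evaluated by graph reachability. Lemma 6 now gives the main theorem.

**Theorem 17.** *Let $\mathcal S$ be a recurrent family. Consider circuits of depth $d$, with at most $h\ge1$ wide gates on any path, whose wide gates are symmetric with profiles in $\mathcal S$.*

1. *For each fixed $h$, these circuits are learnable with VIQ's in deterministic time $2^{O(d)}\mathrm{poly}(N)$.*
2. *If the profiles are $(t,m)$-periodic, the time is $2^{O(d)}N^{O(h)}$, with constants depending only on $k$, $t$ and $m$.*

*In particular, **ACC0** circuits are learnable in polynomial time, even with gates of constant threshold added.*

By Theorem 3, the exponent of $N$ in part 2 is optimal up to a constant factor. Combining part 1 with Theorem 2 gives the dichotomy.

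**Corollary 18.** *Let $\mathcal S$ be closed under projection and contain all AND and OR profiles. Circuits over $\mathcal S$ are learnable with VIQ's in polynomial time at every constant depth if and only if $\mathcal S$ is recurrent. Otherwise some constant depth requires $\Omega(2^N/\sqrt N)$ queries for infinitely many $N$.*

Theorem 6 of [4] shows that Theorem 17 cannot always be made proper, unless P = NP. The only obstacle is the *consistency problem* for the gate class: given labeled points and a set $B$ of wires, find a gate of the class on $B$ that agrees with the labels, if one exists.

**Theorem 19.** *In Theorem 17, suppose the target gates come from a class $\mathcal F$ of legal gates whose consistency problem is solvable in polynomial time. Then the same bounds hold for proper learning. In particular, constant depth circuits over narrow gates and AND, OR and parity gates of unbounded fan-in are properly learnable in polynomial time.*

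*Proof.* Let $T_w$ contain the labeled points queried in the final applications of Lemma 15 for $w$. Suppose $g\in\mathcal F$ is consistent with $T_w$. On each listed cell $Q$, the deterministic procedure of that lemma has the same run with oracle $g$ as with oracle $g_w$. Its output therefore equals both gates on $Q$, so $g$ is correct for $w$. Since $g_w$ is itself consistent with $T_w$, the consistency algorithm applied to $T_w$ and $B$ is a gate finder.

For the last claim, consistency is solved by enumeration for narrow gates and by Gaussian elimination for parity. For AND, it suffices to try the AND of all wires of $B$ that equal 1 in every positive example. The case of OR is dual. □
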